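# On the Width Scaling Laws of Universal AND: A Cubic Law via Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal AND (U-AND) is a basic model of computation in superposition. One hidden layer receives $m$ features, at most $s$ of them active, and must make every pairwise conjunction linearly readable to error $\varepsilon$. The required width is known to be polylogarithmic in $m$ for fixed $s$, but its growth with $s$ has been undetermined. We show that it is $s^3/\varepsilon^2$, up to logarithmic factors, once $m$ exceeds a fixed polynomial in $s/\varepsilon$. A ReLU layer attains this width, even when its input is already in superposition. The matching lower bound holds for (1) quantized input weights with arbitrary activations, (2) bounded-degree polynomial activations with arbitrary weights, and (3) Lipschitz activations with polynomially bounded real weights, when active features may vary slightly in magnitude. Dimension of order $s^2$ suffices for an unrestricted encoder, so the extra factor of $s$ is the cost of using a single layer.

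## 1 Introduction

A network can hold more features than it has neurons, provided few are active at once. Vaintrob, Mendel and Hänni [2] and Hänni et al. [3] showed that it can also compute with them: a narrow layer can expose all $\binom m2$ pairwise conjunctions to linear probes. Their theorems hold the sparsity $s$ fixed. Since $m$ enters only through logarithms, however, it is $s$ that limits the layer. The error estimate for their explicit construction gives width about $s^4$, while a dimension count requires only $s^2$. How many active features can a layer of width $d$ support?

Our upper bound draws on the analysis of associative recall by Koren et al. [1]. They interpret a Mamba layer as a linear hash of token *pairs*, and derive its capacity from how the hashing residues accumulate in the mean case and in the worst case. Here, two successive hashes give a U-AND circuit. For the lower bound, the mixed differences of a hidden layer form a linear hash of feature pairs, whatever mechanism the layer was built to implement. The main work is to show that its residues can be made to add up despite the nonlinearity.

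**Our main contributions** are the following. (1) We construct a ReLU layer of width $\tilde O(s^3/\varepsilon^2)$ that solves U-AND on every input. (2) We prove that every bounded function on $s$-element sets has a mixture of backgrounds under which its mixed differences have size $\tilde O(s^{-3/2})$. (3) We deduce a matching lower bound on width, to our knowledge the first that is superquadratic in $s$.

**Paper roadmap.** Sec. 3 gives the circuit and the hashing interpretation, and Sec. 4 derives the scaling laws. Full proofs are in the appendices. Suppressing $\varepsilon$ and logarithms, the picture is:

1. An outer product of two hashes solves U-AND in dimension $s^4$ (worst case; Sec. 3.1).
2. Hashing again reduces the width to $s^3$ (worst case) or $s^2$ (mean case; Thm. 3.1).
3. Width $s^3$ is necessary for the three classes of layers above (worst case; Thm. 4.3).
4. For an unrestricted encoder, dimension $s^2$ is necessary and sufficient (worst case; Lem. 4.4).

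A layer of width $d$ in these classes therefore supports at most about $d^{1/3}$ active features, and a ReLU layer achieves this.

## 2 Background & Related Work

**Computation in superposition.** The closest work is by Hänni et al. [3]. The proof sketch of their Theorem 1, which uses binary weights, gives error of order $s^2\log^2 m/\sqrt d$. Their Theorem 2 handles inputs in superposition with width $\tilde O(\sqrt m/\varepsilon^2)$ for fixed $s$, and their Theorem 3 treats randomly initialized layers. Our upper bound is a short step from these random layers and from the quadratic construction in [2]. The lower bound is the main new result.

Garg, Kleinberg and Peng [4] show that reading *single* features linearly from a *linear* encoding takes dimension about $s^2\log m$. We study conjunctions and nonlinear encodings. Adler and Shavit [5] compute a prescribed list of conjunctions with several layers. Their lower bound counts the possible lists, so it does not apply to the single function U-AND. Li et al. [6] find sharp thresholds for random inputs when each conjunction has its own threshold unit. Newgas [7] studies trained U-AND layers.

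**Universal AND.** A layer of width $d$ has one linear readout for each pair $T=\{i,j\}$:

$$F_T(z)=r_{T,0}+\sum_{k=1}^d r_{T,k}\,\sigma_k(w_k\cdot z+c_k),\qquad z\in\mathbb R^m. \tag{1}$$

It *solves U-AND with tolerance $\eta\in[0,1]$* if

$$|F_{\{i,j\}}(z)-z_iz_j|\le\varepsilon$$

for every pair and every $z$ with at most $s$ nonzero entries, each in $[1-\eta,1+\eta]$. The case $\eta=0$ is the Boolean task of [3]. If the input arrives in superposition as $\Phi z$, the layer still has the form (1), with $\Phi$ absorbed into the weights.

Throughout, $8\le s\le m$ and $0<\varepsilon\le1/16$. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Recall via hashing.** The circuit in [1] stores pairs as outer products of Johnson–Lindenstrauss (JL) embeddings, one of which is obtained by applying two JL maps in succession. Each stored pair leaves a small residue in every readout. These residues cancel on typical contexts, but may add coherently on the worst ones.

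**Borrowed tools.** For quadratic polynomials, our exponent $3/2$ is that of Littlewood's inequality [8]. To reach arbitrary functions we use Gaussian interpolation with truncated rounding, in the spirit of Raz and Tal [9], together with a matrix Chernoff bound [10]. The last step is a standard rank bound for perturbed identity matrices [11], a method also used in [4].

## 3 Hashing Circuits for Universal AND

### 3.1 A ReLU Circuit for U-AND

Let $\Phi$ have unit columns $\phi_i$ satisfying

$$|\phi_i\cdot\phi_j|\le\frac{\varepsilon}{40s}\qquad(i\ne j). \tag{2}$$

The identity matrix qualifies, as does a JL matrix with $O(s^2\varepsilon^{-2}\log m)$ rows. With $x=\Phi z$, the outer product $xx^\top$ already solves the task, since $\phi_i^\top xx^\top\phi_j\approx z_iz_j$. With the JL matrix it has about $s^4$ entries. A second hash compresses it further.

**Theorem 3.1 (Compressive U-AND circuit).** Let $\Phi$ satisfy (2). There is a ReLU layer with input $\Phi z$ and width

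$$d=O\!\left(\frac{s^3}{\varepsilon^2}\,\log^3\frac s\varepsilon\,\log\frac m\varepsilon\right)$$

whose readouts have error at most $\varepsilon$ on all $s$-sparse $z\in[-2,2]^m$. For $\Phi=I$, the input weights can be taken in $\{\pm1\}$ and the readout weights in $[-1,1]$. If success is required only with probability $1-1/m$ under a given input distribution, $s^3$ can be replaced by $s^2$.

*Proof sketch.* (Full proof in App. A.1.) A random neuron gives a nearly unbiased estimate of $\phi_i^\top xx^\top\phi_j$, with fluctuations of order $s$. Averaging $d$ neurons leaves a residue of order $s/\sqrt d$. Taking the worst of about $m^s$ inputs multiplies it by $\sqrt{s\log m}$. ∎

### 3.2 The Hidden Layer as a Hash of Pairs

For a set function $f$, a pair $U=\{j,l\}$ and a *background* set $B$, define

$$\Delta_Uf(B)=f(B\cup\{j,l\})-f(B\cup\{j\})-f(B\cup\{l\})+f(B).$$

This vanishes if $U$ meets $B$.

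Call a family of set functions $(f_T)$ a **pair hash of dimension $D\ge1$** if it has two properties:

- **Accuracy.** $|f_T(S)-\mathbf 1[T\subseteq S]|\le\varepsilon$ whenever $|S|\le s$.
- **Hashing.** There are vectors $v_U,a_{T,B}\in\mathbb R^D$ with
$$|\Delta_Uf_T(B)-a_{T,B}\cdot v_U|\le\varepsilon/s^2$$
whenever $|B|\le s-2$ and $U\cap B=\emptyset$.

The query $a_{T,B}$ may depend on the background arbitrarily. The hash $v_U$ of a pair may not.

**Lemma 3.2 (Hidden layers are pair hashes).** Suppose a layer of width $d\le s^3/\varepsilon^2$ solves U-AND with tolerance $\eta$. Then a pair hash of dimension $dK^2$ exists in each of the following cases.

- **(a)** The entries of each $w_k$ take at most $K$ distinct values.
- **(b)** Each $\sigma_k$ is a polynomial of degree at most $K$.
- **(c)** $\eta>0$, each $\sigma_k$ is 1-Lipschitz, and all input and readout weights have magnitude at most $\Lambda$, where $\Lambda\ge1$. Here $K=O(\eta^{-1}\log^{5/2}(\Lambda s/\varepsilon))$.

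(See proof in App. A.2.)

## 4 Universal AND Scaling Laws

### 4.1 Worst-Case Residues

On a random background, Parseval's identity bounds the averaged mixed differences of a bounded function by about $1/s$. This is tight, because a saturating function can clip its residues before they grow. It yields only a quadratic bound on width. We gain a further factor of $\sqrt s$ by choosing the background to suit the function.

Set

$$N=\lfloor s/4\rfloor,\qquad R=48\log N,\qquad \rho=9R^2/N^{3/2}.$$

**Lemma 4.1 (Quiet backgrounds).** Let $I,J$ be disjoint sets of size $n$. Let $f$ be any function with $|f|\le1$ on the subsets of $I\cup J$ of size at most $s$. There is a distribution $\pi$ on subsets of size at most $s-4$ such that

$$\frac1{n^2}\sum_{j\in I,\,l\in J}\Big(\mathbb E_{B\sim\pi}\,\Delta_{\{j,l\}}f(B)\Big)^2\le\rho^2 .$$

*Proof sketch.* (Full proof in App. B.1.) Otherwise, by convexity, one weighted sum of mixed differences is large at *every* background. We gradually introduce pairwise correlations among the active features, in proportion to these weights. The expectation of $f$ then increases at a steady rate, and would leave $[-1,1]$. ∎

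### 4.2 Scaling Laws for Width

The distribution $\pi$ differs from one readout to another. This does no harm, because all backgrounds share the same hash vectors.

**Theorem 4.2 (Dimension of a pair hash).** If $m\ge s^7/\varepsilon^4$, every pair hash has dimension

$$D\ge\frac{c\,s^3}{\varepsilon^2\log^4s}.$$

(See proof in App. B.2.)

**Theorem 4.3 (Cubic scaling law).** Let $m\ge s^7/\varepsilon^4$, and suppose a layer of width $d$ solves U-AND with tolerance $\eta$. In cases (a) and (b) of Lem. 3.2, including $\eta=0$,

$$d\ge\frac{c\,s^3}{K^2\varepsilon^2\log^4s}.$$

In case (c),

$$d\ge\frac{c\,\eta^2s^3}{\varepsilon^2\log^9(\Lambda s/\varepsilon)}.$$

*Proof.* If $d>s^3/\varepsilon^2$, there is nothing to prove. Otherwise combine Lem. 3.2 with Thm. 4.2. ∎

With Thm. 3.1, this determines the optimal ReLU width as $s^3/\varepsilon^2$, up to factors polylogarithmic in $m$, in two settings. The first is Boolean inputs with polylogarithmically many weight values per neuron. The second is arbitrary real weights of size $\mathrm{poly}(m)$, with any tolerance $\eta\ge1/\mathrm{polylog}(m)$. Case (b) also shows that no outer-product or bilinear layer does better, since a product is a difference of two squares.

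### 4.3 Unrestricted Encoders

**Lemma 4.4 (Dimension without a layer constraint).** Suppose an arbitrary map sends each $S$ with $|S|\le s$ to $\mathbb R^d$. To read all conjunctions linearly with error $\varepsilon$, dimension $O(s^2\varepsilon^{-2}\log m)$ suffices and $\Omega(s^2)$ is necessary. (See proof in App. B.3.)

Thm. 4.3 therefore needs some hypothesis on the layer. With weights $w_j=2^j$, a pre-activation determines the Boolean input, and arbitrary activations can then implement any encoder.

## 5 Conclusions

Viewing a hidden layer as a hash of feature pairs gives both a circuit for U-AND and a matching lower bound. For the layers considered here, accuracy on every input takes width cubic in the number of active features. Quadratic width is enough on typical inputs.

**Limitations.** The lower bound does not cover ReLU layers that use many distinct weights and are required to work only on exactly Boolean inputs. For that case our bounds remain $s^2$ and $s^3$. We have not optimized the logarithms or the condition $m\ge s^7/\varepsilon^4$. We do not treat conjunctions of more than two features, or what training finds.

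## Appendix A: Hashing Circuits, Proofs

### A.1 Compressive Circuit (Theorem 3.1)

**First hash.** Let $x=\Phi z$. By (2), $|\phi_i\cdot x-z_i|\le\varepsilon/20$ and $\|x\|^2\le5s$. Hence $(\phi_i\cdot x)(\phi_j\cdot x)$ is within $\varepsilon/4$ of $z_iz_j$.

**Second hash.** Let $g$ be a standard Gaussian vector, or a uniform sign vector when $\Phi=I$. Put

$$t=g\cdot x,\qquad a_{ij}=(g\cdot\phi_i)(g\cdot\phi_j)-\phi_i\cdot\phi_j.$$

In both cases a fourth-moment computation gives $\mathbb E[a_{ij}t^2]=2(\phi_i\cdot x)(\phi_j\cdot x)$. Since $a_{ij}$ is even in $g$,

$$\mathbb E[a_{ij}t_+^2]=(\phi_i\cdot x)(\phi_j\cdot x).$$

Let $\ell=C\log(s/\varepsilon)$ and $\tau=\sqrt{s\ell}$. Let $\bar a_{ij}$ be $a_{ij}$ clipped to $[-\ell,\ell]$. Draw $\theta$ uniformly from $[0,\tau]$, and set

$$X=2\tau\,\bar a_{ij}\,\mathrm{ReLU}(t-\theta).$$

Averaging over $\theta$ gives $\bar a_{ij}\big(t_+^2-(t-\tau)_+^2\big)$. The variable $a_{ij}$ has sub-exponential norm $O(1)$, and $t$ has sub-Gaussian norm $O(\sqrt s)$. By Cauchy–Schwarz, the two truncations change the mean by $O(s\ell e^{-c\ell})$. This is at most $\varepsilon/4$ for large $C$.

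**The layer.** Draw $d$ independent neurons $\mathrm{ReLU}(g_k\cdot x-\theta_k)$, with readout weights $2\tau\bar a_{ij}(g_k)/d$. Since $|X|\le2\tau\ell|t|$, the variable $X$ has sub-Gaussian norm $O(s\ell^{3/2})$. For fixed $z,i,j$,

$$\Pr\big[\,|F_{\{i,j\}}(z)-\mathbb EX|>\varepsilon/4\,\big]\le2\exp\!\Big(-\frac{c\,d\,\varepsilon^2}{s^2\ell^3}\Big). \tag{3}$$

A union bound over pairs, followed by averaging over the input distribution, proves the mean-case claim.

**All inputs.** With probability at least $9/10$, we have $\frac1d\sum_k|g_k\cdot\phi_j|\le2$ for every $j$. Each readout is then $4\tau\ell$-Lipschitz in $\|z\|_1$, and each target is $2$-Lipschitz. Rounding the nonzero coordinates to a grid of spacing $c\varepsilon/(s\tau\ell)$ thus changes the error by at most $\varepsilon/4$. There are $\exp(O(s\log(m/\varepsilon)))$ grid inputs. A union bound in (3) completes the proof, with four errors of $\varepsilon/4$ each. At the stated width, the readout weights are at most $2\tau\ell/d\le1$. ∎

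### A.2 Hidden Layers Are Pair Hashes (Lemma 3.2)

**Cases (a) and (b).** Take $f_T(S)=F_T(\mathbf 1_S)$. Let $U=\{j,l\}$, with $j<l$, be disjoint from $B$. Neuron $k$ contributes to $\Delta_Uf_T(B)$ the multiple $r_{T,k}$ of

$$\sigma_k(u+w_{kj}+w_{kl})-\sigma_k(u+w_{kj})-\sigma_k(u+w_{kl})+\sigma_k(u), \tag{4}$$

where $u=w_k\cdot\mathbf 1_B+c_k$.

In case (a), this is a linear combination of the at most $K^2$ indicators of the value of $(w_{kj},w_{kl})$. In case (b), it is a linear combination of the monomials $w_{kj}^pw_{kl}^q$ with $1\le p,q\le K$. In both cases the coefficients do not depend on $U$. Concatenating over neurons gives $v_U$, and the hashing property holds exactly.

**Case (c): smoothing.** Set

$$\delta=\frac{\varepsilon}{12d\Lambda^2s^2},\qquad L=\log\frac1\delta=O\Big(\log\frac{\Lambda s}\varepsilon\Big),\qquad \gamma=\frac{\eta}{C\sqrt L}.$$

Let $\zeta=e^\xi$, where $\xi\sim\mathcal N(0,\gamma^2)$ is conditioned on $|\xi|\le\eta/2$. Then $\zeta\in[1-\eta,1+\eta]$, and $\mu=\mathbb E\zeta\ge1$ by Jensen's inequality. With independent copies $\zeta_j$, define

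$$f_T(S)=\mu^{-2}\,\mathbb E\,F_T\Big(\sum_{j\in S}\zeta_je_j\Big).$$

Accuracy follows from that of $F_T$.

**Case (c): a basis for the responses.** Let $P_w$ be the law of $w\zeta$. We claim there are $K=O(L^{5/2}/\eta)$ fixed signed measures on $[-2\Lambda,2\Lambda]$ whose span contains a $\tilde P_w$ with $\|P_w-\tilde P_w\|_1\le\delta$, whenever $\delta\le|w|\le\Lambda$.

Treat each sign of $w$ separately, and use the coordinate $y=\log|x|/\gamma$. Write $\log|w|/\gamma=b+a$, with $b$ an integer and $|a|\le1/2$. For large $C$, the law $P_w$ is within $\delta/2$ of $\mathcal N(b+a,1)$. The latter has density

$$\varphi(y-b)\sum_{r\ge0}\frac{a^r}{r!}\,\mathrm{He}_r(y-b),$$

where $\varphi$ is the standard normal density and $\mathrm{He}_r$ are the Hermite polynomials. The $r$-th term has $L^1$ norm at most $2^{-r}/\sqrt{r!}$, so $O(L)$ terms leave an error of at most $\delta/2$. There are $O(L/\gamma)$ possible values of $b$. Restricting the resulting measures to $[-2\Lambda,2\Lambda]$, which contains the support of $P_w$, cannot increase the error. This proves the claim. For $|w|<\delta$, set $\tilde P_w=0$.

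**Case (c): hashing.** For $U$ disjoint from $B$, neuron $k$ contributes

$$\mu^{-2}r_{T,k}\iint\kappa_{k,B}(x,y)\,P_{w_{kj}}(dx)\,P_{w_{kl}}(dy).$$

Here $\kappa_{k,B}(x,y)$ is (4) with $x,y$ in place of the two weights, averaged over the background magnitudes. The Lipschitz condition gives $|\kappa_{k,B}(x,y)|\le2\min(|x|,|y|)$.

Replace both measures by their approximations. If both weights have magnitude at least $\delta$, the integral changes by at most $4\Lambda\cdot3\delta$. Otherwise it changes by at most $4\delta$. The total change is at most $12d\Lambda^2\delta=\varepsilon/s^2$.

The new integral is linear in the $K^2$ products of the coefficients of $\tilde P_{w_{kj}}$ and $\tilde P_{w_{kl}}$. These products do not depend on $T$ or $B$. Concatenating them over $k$ gives $v_U$. ∎

## Appendix B: Scaling Laws, Proofs

### B.1 Quiet Backgrounds (Lemma 4.1)

Write $\Delta g(B)\in\mathbb R^{I\times J}$ for the matrix of mixed differences. We first treat two kinds of test matrix $Z$. In both lemmas, $\pi$ depends only on $Z$ and is supported on sets of size at most $2N-2$. The bound holds for every $g$ with $|g|\le1$ on sets of size at most $2N$. We may assume $Z\ne0$.

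**Lemma B.1 (Concentrated test matrices).** If $\sum_{j,l}|Z_{jl}|\le N$, there is a $\pi$ with $|\mathbb E_\pi\langle Z,\Delta g(B)\rangle|\le8$.

*Proof.* Put $\|Z\|_1=\sum|Z_{jl}|$. Draw $N$ independent pairs with probabilities $|Z_{jl}|/\|Z\|_1$. Given a pair $(j,l)$, let $\chi=\operatorname{sign}Z_{jl}$. Select both its features, or neither, with probability $(1+t\chi)/4$ each. Select only $j$, or only $l$, with probability $(1-t\chi)/4$ each.

Let $B_t$ be the union of the selected features, and let $B_t^-$ be the same union over $N-1$ pairs. The product rule gives

$$\frac d{dt}\mathbb E\,g(B_t)=\frac N{4\|Z\|_1}\,\mathbb E\langle Z,\Delta g(B_t^-)\rangle .$$

The integral of the left side over $[0,1]$ has magnitude at most $2$. Take $\pi$ to be the law of $B_t^-$ for uniform $t\in[0,1]$. ∎

**Lemma B.2 (Spread test matrices).** If $\|Z\|_F\le N^{3/2}/n$ and all $|Z_{jl}|\le N^2/n^2$, there is a $\pi$ with $|\mathbb E_\pi\langle Z,\Delta g(B)\rangle|\le8R^2+112$.

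*Proof.*

**Kernels.** Define probability distributions on $I$ and $J$ by

$$\alpha_j=\frac12\Big(\frac1n+\frac{\|Z_{j,\cdot}\|^2}{\|Z\|_F^2}\Big),\qquad \beta_l=\frac12\Big(\frac1n+\frac{\|Z_{\cdot,l}\|^2}{\|Z\|_F^2}\Big).$$

Define two kernels by

$$\Gamma(j,l)=\frac{Z_{jl}}{N^2\alpha_j\beta_l},\qquad Q(l,l')=N\sum_j\alpha_j\Gamma(j,l)\Gamma(j,l').$$

Since $\alpha_j,\beta_l\ge1/(2n)$, we have $|\Gamma|\le4$. By AM–GM, $\alpha_j^2\ge\|Z_{j,\cdot}\|^2/(n\|Z\|_F^2)$. Hence, for every $j$,

$$\sum_l\beta_l\Gamma(j,l)^2\le\frac{2n\|Z_{j,\cdot}\|^2}{N^4\alpha_j^2}\le\frac2N. \tag{5}$$

The symmetric computation gives $Q(l,l)\le2$.

**Slots.** Independently draw $j_1,\dots,j_N\sim\alpha$ and $l_1,\dots,l_N\sim\beta$. Call these $2N$ draws *slots*. Form the matrices $\hat\Gamma=(\Gamma(j_a,l_b))_{a,b}$ and $\hat Q=(Q(l_b,l_{b'}))_{b,b'}$, and put

$$\Sigma_t=\frac1R\begin{pmatrix}\mathrm{Id}&t\hat\Gamma/R\\ t\hat\Gamma^\top/R&\mathrm{Id}+\hat Q\end{pmatrix}.$$

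Call the slots *good* if $\Sigma_1\succeq0$, or equivalently $\hat\Gamma^\top\hat\Gamma\preceq R^2(\mathrm{Id}+\hat Q)$. Since $\Sigma_0\succeq0$, good slots have $\Sigma_t\succeq0$ for all $t\in[0,1]$.

The kernels were fixed before sampling. Deleting slots therefore leaves a principal submatrix that does not depend on the deleted draws, and it preserves goodness.

**Slots are usually good.** Let $y_a$ be row $a$ of $\hat\Gamma$, viewed as a column vector. Given $j_a$, the quantity $\|y_a\|^2$ is a sum of independent variables in $[0,16]$, with total mean at most $2$ by (5). Thus $\mathbb E e^{\|y_a\|^2/16}\le e^{(e-1)/8}\le2$. It follows that some $\|y_a\|^2$ exceeds $R$ with probability at most $2Ne^{-R/16}=2N^{-2}$.

We use the matrix Chernoff bound [10] in the following form. If $X_a$ are independent $N\times N$ matrices with $0\preceq X_a\preceq R\,\mathrm{Id}$ and $\sum_a\mathbb EX_a\preceq\mathrm{Id}$, then

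$$\Pr\Big[\lambda_{\max}\Big(\sum_aX_a\Big)\ge u\Big]\le N e^{(e-1-u)/R}.$$

Condition on $l_1,\dots,l_N$. The $y_a$ are then independent, with $\mathbb Ey_ay_a^\top=\hat Q/N$. Apply the bound with $u=R^2$ to

$$X_a=\mathbf 1[\|y_a\|^2\le R]\,(\mathrm{Id}+\hat Q)^{-1/2}y_ay_a^\top(\mathrm{Id}+\hat Q)^{-1/2}.$$

The failure probability is at most $N^{-2}$. Altogether, the slots are good with probability at least $1-3N^{-2}$.

**Rounding.** Fix a smooth $\psi:\mathbb R\to[-1,1]$ with bounded derivatives, such that $0\le\psi'\le1$ and $\psi(x)=x$ for $|x|\le1/2$.

For good slots, draw $G\sim\mathcal N(0,\Sigma_t)$. Given $G$, switch each slot $a\in[2N]$ on independently with probability $(1+\psi(G_a))/2$. Let $B_t$ be the set of features in slots that are on. Each $G_a$ has variance at most $3/R$, so

$$\Pr[|G_a|>1/2]\le2e^{-R/24}=2N^{-2}. \tag{6}$$

**Interpolation.** Let $h(t)=\mathbb E[\mathbf 1_{\rm good}\,g(B_t)]$, so that $|h|\le1$. For smooth $H$ with bounded derivatives, the Gaussian interpolation formula states

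$$\frac d{dt}\mathbb EH(G)=\frac12\sum_{a,b}(\Sigma_1-\Sigma_0)_{ab}\,\mathbb E\,\partial_a\partial_bH(G).$$

Apply it, for fixed good slots, to $H(G)=\mathbb E[g(B_t)\mid G]$. Only the off-diagonal blocks contribute. For a slot $a$ holding $j\in I$ and a slot $b$ holding $l\in J$, the derivative $\partial_a\partial_bH$ equals $\frac14\psi'(G_a)\psi'(G_b)$ times the conditional mean of $\Delta_{\{j,l\}}g$ at the set formed by the other slots. By exchangeability,

$$4R^2h'(t)=N^2\,\mathbb E\Big[\mathbf 1_{\rm good}\,\psi'(G_1)\psi'(G_{N+1})\,\Gamma(j_1,l_1)\,\Delta_{\{j_1,l_1\}}g(B_t^-)\Big], \tag{7}$$

where $B_t^-$ omits slots $1$ and $N+1$, which hold $j_1$ and $l_1$.

**Removing the cutoffs.** We have $|\Gamma\,\Delta g|\le16$. By (6), replacing both factors $\psi'$ by $1$ changes (7) by at most $16N^2\cdot4N^{-2}=64$.

After this replacement, the expression involves only the law of $B_t^-$ given the slots. That law is determined by the remaining $2N-2$ slots. Define it by the same Gaussian procedure whenever those slots are good, and set $B_t^-=\emptyset$ otherwise. Dropping $\mathbf 1_{\rm good}$ then changes the expression by at most $16N^2\cdot3N^{-2}=48$.

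Now $B_t^-$ is independent of $(j_1,l_1)$, and $N^2\alpha_j\beta_l\Gamma(j,l)=Z_{jl}$. Therefore

$$\big|\,4R^2h'(t)-\mathbb E\langle Z,\Delta g(B_t^-)\rangle\,\big|\le112.$$

Integrate over $[0,1]$, and take $\pi$ to be the law of $B_t^-$ for uniform $t$. ∎

**Proof of Lemma 4.1.** Let $\bar H$ be the point of least Frobenius norm in the convex hull of $\{\Delta f(B):|B|\le s-4\}$. We must show $\|\bar H\|_F\le n\rho$. Assume $\bar H\ne0$, and set

$$Z=\frac{N^{3/2}}n\cdot\frac{\bar H}{\|\bar H\|_F}.$$

By minimality of $\bar H$, every such $B$ satisfies

$$\langle Z,\Delta f(B)\rangle\ge\frac{N^{3/2}}n\|\bar H\|_F. \tag{8}$$

Write $Z=Z_1+Z_2$, where $Z_1$ keeps the entries of magnitude above $N^2/n^2$. Then $\|Z_1\|_1\le\|Z\|_F^2\,n^2/N^2=N$. Draw $B_1$ and $B_2$ independently from the distributions given by Lem. B.1 for $Z_1$ and Lem. B.2 for $Z_2$. Their union has size at most $4N-4\le s-4$.

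Condition on $B_2$ and apply Lem. B.1 to $g=f(\cdot\cup B_2)$. Then condition on $B_1$ and apply Lem. B.2 to $g=f(\cdot\cup B_1)$. Adding the two bounds gives

$$\mathbb E\langle Z,\Delta f(B_1\cup B_2)\rangle\le8R^2+120\le9R^2.$$

Comparing with (8) proves the lemma. ∎

### B.2 Dimension of a Pair Hash (Theorem 4.2)

**A background for each readout.** Fix disjoint feature sets $I,J$ of size $n=\lfloor m/2\rfloor$, and consider only pairs with one feature in each. For such a pair $T$, accuracy gives $|f_T|\le\varepsilon$ on sets of size at most $s$ that avoid $T$.

Apply Lem. 4.1 to $f_T/\varepsilon$ on $I\setminus T$ and $J\setminus T$. We obtain a distribution $\pi_T$ on backgrounds avoiding $T$. The mean of $\big(\mathbb E_{\pi_T}\Delta_Uf_T(B)\big)^2$, over pairs $U$ disjoint from $T$, is at most $\varepsilon^2\rho^2$.

**A near-identity matrix.** Let $M=\lfloor1/(16\varepsilon^2\rho^2)\rfloor$. If $M=0$, the theorem follows from $D\ge1$, so assume $M\ge1$. Note that $M\le s^3/(100\varepsilon^2)\le n$.

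Draw a uniformly random sequence of disjoint pairs $T_1,\dots,T_M$, and set

$$X_{ab}=\mathbb E_{B\sim\pi_{T_a}}\Delta_{T_b}f_{T_a}(B).$$

Accuracy gives $|X_{aa}-1|\le4\varepsilon$. For $b\ne a$, the pair $T_b$ is uniform among those disjoint from $T_a$. Hence

$$\mathbb E\|X-\mathrm{Id}\|_F^2\le16\varepsilon^2M+M^2\varepsilon^2\rho^2\le M/8.$$

**A low-rank approximation.** Let $W=\bigcup_bT_b$, and define

$$A_{ab}=\mathbb E_{B\sim\pi_{T_a}}\big[\mathbf 1[B\cap W=\emptyset]\;a_{T_a,B}\big]\cdot v_{T_b}.$$

This matrix has rank at most $D$.

Let $q_a=\Pr_{B\sim\pi_{T_a}}[B\cap W\ne\emptyset]$. Given $T_a$, each other feature lies in $W$ with probability at most $M/n$. Thus $\mathbb Eq_a^2\le\mathbb Eq_a\le sM/n$.

All mixed differences appearing in $X$ have magnitude at most $2$. The hashing property therefore gives $|A_{ab}-X_{ab}|\le\varepsilon/s^2+2q_a$. Using $n\ge s^7/(3\varepsilon^4)$ and the bound on $M$,

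$$\mathbb E\|A-X\|_F^2\le2M^2\Big(\frac{\varepsilon^2}{s^4}+\frac{4sM}n\Big)\le\frac M{100}.$$

**Rank.** The two estimates give $\mathbb E\|A-\mathrm{Id}\|_F^2\le2(M/8+M/100)<M/2$. On the other hand, $A$ has a kernel of dimension at least $M-D$, so $\|A-\mathrm{Id}\|_F^2\ge M-D$. Hence

$$D>\frac M2\ge\frac1{64\varepsilon^2\rho^2}\ge\frac{c\,s^3}{\varepsilon^2\log^4s}.\qquad∎$$

### B.3 Unrestricted Encoders (Lemma 4.4)

**Upper bound.** The Garnaev–Gluskin theorem [12] states that, for $1\le d\le P$, some $d$-dimensional subspace of $\mathbb R^P$ lies within $\ell_\infty$ distance $C\sqrt{\log(eP/d)/d}$ of every point of the Euclidean unit ball.

Take $P=\binom m2$. The vector of conjunctions of $S$ has Euclidean norm at most $s$. Encode $S$ by the coordinates of an $\ell_\infty$-nearest point of the subspace. The error is at most $\varepsilon$ for some $d=O(s^2\varepsilon^{-2}\log m)$. If this value exceeds $P$, store the conjunctions directly.

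**Lower bound.** Restrict to subsets of $s$ fixed features, identified with $\{\pm1\}^s$. Form the matrix whose row $T$ lists the degree-two Fourier coefficients of four times the readout for $T$. It has rank at most $d$. By Parseval's identity, each row is within Euclidean distance $4\varepsilon$ of the corresponding row of the identity. The kernel argument of App. B.2 gives $d\ge(1-16\varepsilon^2)\binom s2$. ∎
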